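# Linear Optimization over Product Domains with 1-Self-concordant Barriers: A Short Reduction to Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the problem
$$\min_{x\in K_1\times\cdots\times K_m,\ \mathbf A^\top x=b} c^\top x,$$
where $\mathbf A\in\mathbb R^{n\times d}$ and each $K_i$ is a compact convex set of constant dimension, given by oracles for a self-concordant barrier of parameter one and its conjugate. Zhang and Wright solved it to high accuracy in randomized time $\widetilde O(nd+d^{2.5})$ with a block Lewis-weight interior-point method.

We give a short proof of their theorem. We reduce the problem to polylogarithmically many box-constrained linear programs, each with $\widetilde O(n)$ variables and $d$ equations, and use the solver of van den Brand et al. as a black box. The hidden logarithms involve the dimension, the accuracy and the magnitude of the data. For exact feasibility they also involve the least singular value of $\mathbf A$ and the margin of strict feasibility, both of which must then be positive.

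The reduction rests on one geometric lemma. Seen from any of its points, a set with such a barrier is well approximated by a zonotope with logarithmically many generators, built from Dikin ellipsoids along a single segment.

## 1 Introduction

Empirical risk minimization asks for a minimizer of $\sum_i f_i(\mathbf A_iy-c_i)$, where the $f_i$ are convex losses in few variables. Through duality it leads to *linear optimization over product domains* [LSZ19, LPT+25]:
$$\mathrm{OPT}=\min_{x\in K,\ \mathbf A^\top x=b}c^\top x,\qquad K=K_1\times\cdots\times K_m. \tag{1}$$
Here $\mathbf A\in\mathbb R^{n\times d}$ with $d\le n$, each $K_i\subseteq\mathbb R^{n_i}$ is compact and convex, and $\sum_i n_i=n$.

For intervals $K_i$, problem (1) is a linear program (LP). Building on the Lewis-weight interior-point method (IPM) of Lee and Sidford [LS14], van den Brand et al. [VDBLL+21] solved this case in time $\widetilde O(nd+d^{2.5})$. For blocks of constant dimension, Liu et al. [LPT+25] obtained $\widetilde O(nd+d^6\sqrt n)$.

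Zhang and Wright [ZW26] matched the LP bound for blocks with 1-self-concordant barriers. Their proof, about ninety pages long and the only one we know of, rebuilds the LP algorithm for blocks. It needs block Lewis weights, a smoothed preconditioner, a Bregman potential, and block versions of the dynamic data structures. This suggests a question:

*Does the bound for blocks already follow from the statement of the bound for intervals?*

### 1.1 Our Results

We show that it does. The following is the main theorem of [ZW26] (their Theorems 1 and 54), with the arguments of the hidden logarithms written out.

**Theorem 1** (Main result). *Let (1) be feasible, and let $k=\max_i n_i$. Suppose each $K_i$ has a 1-self-concordant barrier $\phi_i$ (Definition 2), with constant-time oracles for $\nabla^2\phi_i$ and for the gradient of its Fenchel conjugate. Let $\kappa\ge2$ be a given upper bound on $\|\mathbf A\|_{\mathrm{op}}$, $\|c\|_2$ and $\max_{x\in K}\|x\|_2$, and let $\delta\in(0,1)$. A randomized algorithm running in time*
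$$(nd+d^{2.5})\cdot\mathrm{poly}\big(k,\log(n\kappa/\delta)\big)$$
*outputs with high probability a point $x\in K$ with $c^\top x\le\mathrm{OPT}+\delta$, such that:*

1. *$\|\mathbf A^\top x-b\|_\infty\le\delta$, with no further assumption;*
2. *$\mathbf A^\top x=b$, if $\sigma_{\min}(\mathbf A)\ge1/\kappa$ and some feasible point has distance at least $1/\kappa$ from the boundary of $K$.*

The algorithm makes $\widetilde O(1)$ calls to the LP solver, so it also performs $\widetilde O(\sqrt d)$ IPM iterations in total.

**What is cited.** The one deep result we use is the LP theorem of [VDBLL+21], which concerns intervals only. It is also the starting point of [ZW26], whose proof uses its internal algorithms and lemmas. We need only its statement. The passage from intervals to blocks, which is the subject of [ZW26], is proved here in full, and no lemma of [ZW26] is used.

**The barrier parameter.** As in [ZW26, Definition 2], "1-self-concordant" means that the barrier parameter is one. Intervals and ellipsoids are examples. Both proofs depend on this hypothesis. In theirs it enters the bound of Lemma 31, and the potential decrease in Lemma 34 has no room for a larger constant. We make no claim for larger parameters, which [LPT+25] allows.

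**Exact feasibility.** The statement in [ZW26] does not list the quantities inside its logarithms. Its proof presupposes the conditions of Point 2: it inverts the Newton matrix, invokes a bound on that matrix's condition number, and outputs a feasible point in the interior of $K$.

A parameter such as the margin has to be understood there. Otherwise, after orthonormalizing $\mathbf A$, one could solve every feasible real system $\mathbf A^\top x=b$, $x\in[-1,1]^n$ exactly in $\mathrm{poly}(n)$ operations. That would be a strongly polynomial result, which [ZW26] does not claim.

### 1.2 Related Work

**Fast interior-point methods.** For $n=\Theta(d)$, problem (1) can be solved in current matrix multiplication time [LSZ19]. See [JLSZ26] for a deterministic version and for losses that depend on two coordinates. Like [LPT+25, ZW26], these papers run an IPM on the block barriers themselves.

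**Reductions to linear programming.** Solving a convex program by a sequence of LPs adapted to the current point is an old idea for sums of univariate functions [Mey79, HS90, Chu16]. Our outer loop follows the pattern of iterative refinement [AKPS19], and it shrinks the residual as infeasible-start IPMs do [KMM93]. The polyhedral approximation of [BN01] handles Euclidean balls, but it adds constraints for every block, so it does not preserve $d$.

**Geometry of barriers.** Hildebrand [Hil19] derives outer approximations of a convex set from a barrier's derivatives at one point, using one-dimensional differential inequalities. Lemma 8 is an elementary estimate of that kind. At the analytic center it reduces to the classical rounding property, with a worse constant. Building polytopes from points of Macbeath regions, which are close relatives of Dikin ellipsoids, is familiar from convex approximation [AFM16]. We have not seen Lemma 10 or the resulting reduction elsewhere.

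## 2 Overview

### 2.1 Replacing the Domain by a Zonotope

Suppose that for the current point $x\in K$ we can find a zonotope $Z=x+\mathbf G[0,1]^q$ with
$$(1-\gamma)x+\gamma K\subseteq Z\subseteq K.$$
Optimizing over $Z$ subject to $d$ equations is a box-constrained LP that still has $d$ equations. The set $Z$ contains the point a $\gamma$ fraction of the way from $x$ to an optimum. One LP call therefore reduces both the cost gap and the residual by a factor $1-\gamma$.

We achieve this with $q=\widetilde O(n)$ and $1/\gamma=\widetilde O(1)$, after shrinking $K$ very slightly on the left-hand side. The construction is done separately in each block, which is why $\gamma$ does not deteriorate with the number of blocks.

### 2.2 Why One Segment Suffices

A barrier of parameter one confines its domain to a paraboloid, in the local norm at any interior point $w$. A point at local distance $L\ge1$ from $w$ lies within $O(\sqrt L)$ of the axis, so all distant points are seen in almost the same direction.

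Now move from $x$ a fraction $\eta$ of the way towards a target $y$, arriving at $w$. Moving towards the analytic center $z$ instead has almost the same effect: we show that $w$ is within local distance $O(\sqrt\eta)$ of the segment $[x,z]$. Dikin ellipsoids at geometrically spaced points of this segment therefore cover all such $w$. Their axes supply the generators of $Z$.

## 3 Preliminaries

### 3.1 Notations

Matrices are bold, and $x_i\in\mathbb R^{n_i}$ is block $i$ of $x\in\mathbb R^n$. The notation $\widetilde O(\cdot)$ hides polynomials in $k$ and $\log(n\kappa/\delta)$. We count real arithmetic operations, including square roots. "With high probability" (w.h.p.) means with probability at least $1-n^{-10}$.

### 3.2 Self-concordant Barriers

**Definition 2.** Let $Q$ be a compact convex set with nonempty interior. Let $\phi$ be a $C^3$ function on $\operatorname{int}Q$ that has positive definite Hessian and tends to infinity at the boundary. Write $\langle g,h\rangle_w=g^\top\nabla^2\phi(w)h$, with norm $\|\cdot\|_w$. Then $\phi$ is a *1-self-concordant barrier* if, for all $w\in\operatorname{int}Q$ and all $h$,
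$$|\nabla^3\phi(w)[h,h,h]|\le2\|h\|_w^3,\qquad \nabla\phi(w)^\top\nabla^2\phi(w)^{-1}\nabla\phi(w)\le1.$$

The second condition is equivalent to $|\nabla\phi(w)^\top h|\le\|h\|_w$ for all $h$.

**Lemma 3** ([Nes04, Theorem 4.1.5]). *Let $w\in\operatorname{int}Q$.*

1. *If $\|h\|_w\le1$, then $w+h\in Q$.*
2. *If $\|h\|_w<1$, then $\|h\|_{w+h}\le\|h\|_w/(1-\|h\|_w)$.*

The *analytic center* $z=(z_1,\dots,z_m)$ of $K$ is defined by $\nabla\phi_i(z_i)=0$. Since $z_i=\nabla\phi_i^*(0)$, it costs one oracle call per block.

### 3.3 Linear Programs and Subspace Embeddings

**Theorem 4** ([VDBLL+21, Theorem 1.1], for the unit cube). *Let $\mathbf B\in\mathbb R^{q\times d}$, $\hat b\in\mathbb R^d$ and $\hat c\in\mathbb R^q$ have entries of absolute value at most $W\ge2$. Suppose $P=\{\lambda\in[0,1]^q:\mathbf B^\top\lambda=\hat b\}$ is nonempty, and let $\xi\in(0,1)$. In time $(qd+d^{2.5})\,\mathrm{polylog}(qdW/\xi)$ one can compute w.h.p. a point $\lambda\in[0,1]^q$ with*
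$$\|\mathbf B^\top\lambda-\hat b\|_\infty\le\xi,\qquad \hat c^\top\lambda\le\min_{\lambda'\in P}\hat c^\top\lambda'+\xi.$$

The failure probability can be reduced to any $\zeta$ by running the solver $O(\log(1/\zeta))$ times and keeping the cheapest output that meets the constraints to accuracy $\xi$.

The next fact is needed only for exact feasibility.

**Lemma 5** ([NN13]). *One can sample in time $\widetilde O(n)$ a matrix $\mathbf S$ with $\widetilde O(d)$ rows and $n$ columns, each column a unit vector with $\widetilde O(1)$ nonzero entries, such that w.h.p. $\|\mathbf S\mathbf Ay\|_2\ge\frac12\|\mathbf Ay\|_2$ for all $y\in\mathbb R^d$.*

## 4 The Zonotope Step

Fix $\theta\in(0,1/2)$, and let $K^\theta=(1-\theta)K+\theta z$. Set
$$\alpha=\frac1{48\sqrt k},\qquad\eta=\alpha^2,\qquad J=\Big\lceil\frac1\alpha\ln\frac1{\theta\eta}\Big\rceil,\qquad N=2k(J+1),\qquad\gamma=\frac\eta N,$$
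and let $\mathcal T=\{(1-\alpha)^j:0\le j\le J\}$.

**Definition 6** (Zonotope at $x$). Let $x\in K$. For $t\in\mathcal T$, the point $x_i(t)=(1-t)x_i+tz_i$ is interior to $K_i$. Choose a basis $U_i(t)$ of $\mathbb R^{n_i}$ that is orthonormal for $\langle\cdot,\cdot\rangle_{x_i(t)}$. Let $V_i$ be the list of the $2n_i(J+1)\le N$ points
$$x_i(t)\pm u,\qquad t\in\mathcal T,\quad u\in U_i(t).$$
Let $\mathbf G$ be the block-diagonal matrix whose $i$-th block has the columns $(v-x_i)/N$ for $v\in V_i$. It has $q=2n(J+1)$ columns. Put $Z(x)=x+\mathbf G[0,1]^q$.

> **Algorithm 1:** Step$(x,\tilde b)$
>
> 1. Form the matrix $\mathbf G$ of Definition 6.
> 2. Compute $\lambda$ by Theorem 4, with $\mathbf B=\mathbf G^\top\mathbf A$, $\ \hat b=\gamma(\tilde b-\mathbf A^\top x)$, $\ \hat c=\mathbf G^\top c$ and $\xi=\gamma\theta$.
> 3. Return $x^{(\mathrm{new})}=x+\mathbf G\lambda$.

**Lemma 7** (Descent). *Let $y\in K^\theta$ and $\tilde b=\mathbf A^\top y$, and define*
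$$\Psi(x)=\max\big\{\|\mathbf A^\top(x-y)\|_\infty,\ c^\top(x-y)\big\}.$$
*For every $x\in K$, the LP in Algorithm 1 is feasible and has entries of absolute value at most $2\kappa^2$. If the solver succeeds, then $x^{(\mathrm{new})}\in K$ and*
$$\Psi(x^{(\mathrm{new})})\le(1-\gamma)\Psi(x)+\gamma\theta.$$

**Outline of Analysis.** Section 4.1 proves the paraboloid bound. Section 4.2 uses it to compare $Z(x)$ with $K$, and Section 4.3 deduces Lemma 7.

### 4.1 Supporting Lemmas

Let $Q$ and $\phi$ be as in Definition 2, and let $z$ be the minimizer of $\phi$.

**Lemma 8** (Paraboloid bound). *Fix $w\in\operatorname{int}Q$. Define the affine function $\ell$ and the vector $e$ by*
$$\ell(p)=4-\nabla\phi(w)^\top(p-w),\qquad e=-\nabla^2\phi(w)^{-1}\nabla\phi(w).$$
*Then $\|e\|_w\le1$, and every $p\in Q$ satisfies*
$$\|p-w\|_w\le\ell(p),\qquad\|p-w-\ell(p)e\|_w^2\le8\ell(p). \tag{2}$$

*Proof.* The bound on $e$ is the second condition of Definition 2.

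Let $h=p-w$. For the first inequality we may assume $h\ne0$. On $[0,1)$ put $f(t)=\phi(w+th)$ and $r=\sqrt{f''}>0$. Definition 2 gives
$$|r'|\le r^2=f'',\qquad f'\le r.$$
In particular $r+f'$ is nondecreasing. Write $2a=r(0)+f'(0)$. The first inequality of (2) says that $a\le2$, so assume $a>0$. On $[0,1)$ we have
$$r\ge\max\{f',\,2a-f'\}=a+|f'-a|.$$
Substituting $s=f'(t)$, which is strictly increasing in $t$, gives
$$1=\int_0^1\frac{f''}{r^2}\,dt\le\int_{-\infty}^{\infty}\frac{ds}{(a+|s-a|)^2}=\frac2a.$$
Hence $a\le2$.

For the second inequality write $L=\ell(p)$. Then $\|h\|_w\le L$ and $\langle h,e\rangle_w=L-4$, so
$$\|h-Le\|_w^2\le L^2-2L(L-4)+L^2=8L.\qquad\square$$

**Corollary 9.** *For every $p\in Q$ there is $p'\in Q$ with $z=\frac15p+\frac45p'$.*

*Proof.* Since $\nabla\phi(z)=0$, Lemma 8 at $w=z$ gives $\|p-z\|_z\le4$. By Lemma 3, the point $p'=z-(p-z)/4$ lies in $Q$. $\square$

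### 4.2 Bounds on the Zonotope

**Lemma 10** (Sandwich). *For every $x\in K$,*
$$(1-\gamma)x+\gamma K^\theta\subseteq Z(x)\subseteq K.$$

*Proof.* All three sets are products over the blocks. We fix one block and drop its index.

By Lemma 3, all points of $V$ lie in $K$. There are at most $N$ of them, so every point of $Z(x)$ is a convex combination of $x$ and these points. This proves the right inclusion.

For the left inclusion, let $y\in K^\theta$ and put $w=(1-\eta)x+\eta y$, an interior point of $K$. It suffices to show that $w\in\operatorname{conv}V$. Indeed, if $w=\sum_v\lambda_vv$ is a convex combination, then
$$(1-\gamma)x+\gamma y=x+\frac{w-x}N=x+\sum_v\lambda_v\frac{v-x}N\in Z(x).$$

**Choice of $t$.** Take $\ell$ and $e$ from Lemma 8 at $w$. The function $\ell$ is affine and nonnegative on $K$, and
$$4=\ell(w)=(1-\eta)\ell(x)+\eta\ell(y).$$
Thus $\ell(x)\le5$, and $a:=\eta\ell(y)\le4$.

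Corollary 9 gives $\ell(p)\le5\ell(z)$ for all $p\in K$, and in particular $\ell(z)>0$. Since $y\in K^\theta$, we also have $\ell(y)\ge\theta\ell(z)$. Therefore
$$t^*:=a/\ell(z)\in[\theta\eta,\,5\eta].$$
As $(1-\alpha)^J\le\theta\eta$ and $5\eta<1$, some $t\in\mathcal T$ satisfies $(1-\alpha)t^*\le t\le t^*$. For this $t$, with $a':=t\ell(z)$,
$$0<t\le5\eta,\qquad a'\le4,\qquad|a'-a|\le4\alpha.$$

**Distance from $w$ to $x(t)$.** We have $x(t)-w=t(z-w)-\eta(y-w)+(\eta-t)(x-w)$. Splitting off the components along $e$,
$$x(t)-w=t\big(z-w-\ell(z)e\big)-\eta\big(y-w-\ell(y)e\big)+(a'-a)e+(\eta-t)(x-w).$$
Apply (2) to $z$, $y$ and $x$, and use $\|e\|_w\le1$, $|\eta-t|\le4\eta$ and $\eta=\alpha^2$:
$$\begin{aligned}\|x(t)-w\|_w&\le\sqrt{8ta'}+\sqrt{8\eta a}+4\alpha+4\eta\,\ell(x)\\&\le\sqrt{160}\,\alpha+\sqrt{32}\,\alpha+4\alpha+20\alpha^2\\&\le24\alpha=\frac1{2\sqrt k}.\end{aligned}$$

By Point 2 of Lemma 3, $\|w-x(t)\|_{x(t)}\le1/\sqrt k$. The coordinates of $w-x(t)$ in the orthonormal basis $U(t)$, which has at most $k$ elements, therefore have $\ell_1$-norm at most $1$. So $w$ lies in the convex hull of the points $x(t)\pm u$ with $u\in U(t)$. $\square$

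### 4.3 Descent Analysis

*Proof of Lemma 7.* By Lemma 10, there is $\lambda^*\in[0,1]^q$ with $\mathbf G\lambda^*=\gamma(y-x)$. This point is feasible for the LP. The columns of $\mathbf G$ and the vector $y-x$ have norm at most $2\kappa$, so the entries of $\mathbf B$, $\hat b$ and $\hat c$ are at most $2\kappa^2$ in absolute value.

The solver returns $\lambda\in[0,1]^q$, so $x^{(\mathrm{new})}\in Z(x)\subseteq K$. Comparing $\lambda$ with $\lambda^*$ gives
$$\|\mathbf A^\top\mathbf G\lambda+\gamma\mathbf A^\top(x-y)\|_\infty\le\gamma\theta,\qquad c^\top\mathbf G\lambda+\gamma c^\top(x-y)\le\gamma\theta.$$
The claim follows from the identity
$$x^{(\mathrm{new})}-y=(1-\gamma)(x-y)+\big(\mathbf G\lambda+\gamma(x-y)\big).\qquad\square$$

## 5 The Complete Algorithm

Lemma 7 does not require $x$ to satisfy the equations, so we can start at the analytic center.

> **Algorithm 2:** Solve$(b,\epsilon)$
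>
> 1. Set $\theta=\epsilon/(5\kappa^2)$, $\ \tilde b=(1-\theta)b+\theta\mathbf A^\top z$, and $x\leftarrow z$.
> 2. Repeat $T=\lceil\gamma^{-1}\ln(1/\theta)\rceil$ times: $x\leftarrow$ Step$(x,\tilde b)$.
> 3. Return $x$.

**Lemma 11.** *Let $\epsilon\in(0,1)$, and let $b$ be any right-hand side for which (1) is feasible, with optimal value $\mathrm{OPT}(b)$. If all LP calls succeed, Algorithm 2 returns $x\in K$ with*
$$\|\mathbf A^\top x-b\|_\infty\le\epsilon,\qquad c^\top x\le\mathrm{OPT}(b)+\epsilon.$$

*Proof.* Let $x^*$ be optimal and put $y=(1-\theta)x^*+\theta z\in K^\theta$, so that $\mathbf A^\top y=\tilde b$. Initially $\Psi(z)\le2\kappa^2$. By Lemma 7, the output satisfies
$$\Psi(x)\le2\kappa^2(1-\gamma)^T+\theta\le(2\kappa^2+1)\theta.$$
Since $\|y-x^*\|_2\le2\kappa\theta$, replacing $y$ by $x^*$ changes each term of $\Psi$ by at most $2\kappa^2\theta$. Both errors are therefore at most $(4\kappa^2+1)\theta\le\epsilon$. $\square$

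### 5.1 Final Processing

For exact feasibility we aim slightly beyond $b$ and then retreat towards $z$. The retreat leaves room for a small linear correction.

**Lemma 12.** *Assume the conditions in Point 2 of Theorem 1. Set*
$$\mu=\frac\delta{4\kappa^2},\qquad\beta=\frac\mu{2\kappa^2},\qquad\epsilon=\frac\beta{10\kappa^2n},\qquad b'=(1+\beta)b-\beta\mathbf A^\top z.$$
*Then (1) is feasible for $b'$. Let $x$ be the output of* Solve$(b',\epsilon)$*, let $\mathbf M=\mathbf S\mathbf A$ with $\mathbf S$ from Lemma 5, and define*
$$h=\mathbf S^\top\mathbf M(\mathbf M^\top\mathbf M)^{-1}(b'-\mathbf A^\top x),\qquad x^{(\mathrm{fi})}=\frac{x+h+\beta z}{1+\beta}.$$
*If the LP calls and the embedding succeed, then $x^{(\mathrm{fi})}\in K$, $\ \mathbf A^\top x^{(\mathrm{fi})}=b$, and $c^\top x^{(\mathrm{fi})}\le\mathrm{OPT}+\delta$.*

*Proof.* Let $x^*$ be optimal for $b$. Let $x^\circ$ be a feasible point such that $K$ contains the ball of radius $1/\kappa$ around it. Then $\bar x=(1-\mu)x^*+\mu x^\circ$ is feasible, it costs at most $\mathrm{OPT}+\delta/2$, and $K$ contains the ball of radius $\mu/\kappa=2\kappa\beta$ around it.

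Hence $x'=\bar x+\beta(\bar x-z)$ lies in $K$, and $\mathbf A^\top x'=b'$. So (1) is feasible for $b'$, and Lemma 11 gives
$$\|\mathbf A^\top x-b'\|_\infty\le\epsilon,\qquad c^\top x\le c^\top x'+\epsilon.$$

Since $\mathbf A^\top\mathbf S^\top=\mathbf M^\top$, we have $\mathbf A^\top h=b'-\mathbf A^\top x$. Therefore $\mathbf A^\top x^{(\mathrm{fi})}=b$. Also $\|\mathbf S\|_{\mathrm{op}}\le\sqrt n$ and $\sigma_{\min}(\mathbf M)\ge1/(2\kappa)$, so
$$\|h\|_2\le\sqrt n\cdot2\kappa\cdot\sqrt d\,\epsilon\le\frac\beta{5\kappa}.$$

Apply Corollary 9 to $x^\circ$ in each block. It shows that $K$ contains the ball of radius $1/(5\kappa)$ around $z$, so $z+h/\beta\in K$. The point $x^{(\mathrm{fi})}$ is a convex combination of $x$ and $z+h/\beta$, and thus lies in $K$.

Finally, $\bar x=(x'+\beta z)/(1+\beta)$, so
$$c^\top(x^{(\mathrm{fi})}-\bar x)=\frac{c^\top(x-x')+c^\top h}{1+\beta}\le\epsilon+\frac\beta5\le\frac\delta2.\qquad\square$$

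### 5.2 Running Time Analysis

**Theorem 13** (Restated Main Theorem). *Under the hypotheses of Theorem 1, put $\Lambda=\log(n\kappa/\delta)$. The guarantee of Point 1, and that of Point 2 under its additional conditions, can be achieved w.h.p. by solving $O(k^{2.5}\Lambda^2)$ box-constrained LPs, each with $O(n\sqrt k\,\Lambda)$ variables and $d$ equations. The total time is $\widetilde O(nd+d^{2.5})$.*

*Proof.* For Point 1 use Lemma 11 with $\epsilon=\delta$. For Point 2 use Lemma 12. In both cases $\ln(1/\theta)=O(\Lambda)$, and so
$$J=O(\sqrt k\,\Lambda),\qquad q=O(n\sqrt k\,\Lambda),\qquad\gamma^{-1}=O(k^{2.5}\Lambda),\qquad T=O(k^{2.5}\Lambda^2).$$

In each step, building $\mathbf G$ takes $m(J+1)$ Hessian evaluations and as many orthonormalizations in dimension at most $k$. Forming $\mathbf G^\top\mathbf A$ takes time $O(qkd)$. By Theorem 4 with $W=2\kappa^2$ and $\xi=\gamma\theta$, the LP takes time $\widetilde O(nd+d^{2.5})$. This includes the repetitions that reduce its failure probability to $n^{-11}/T$.

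In Lemma 12, forming $\mathbf M$ takes time $\widetilde O(nd)$. Forming and inverting $\mathbf M^\top\mathbf M$ takes time $\widetilde O(d^{2.5})$ by fast matrix multiplication, as $\omega<2.5$. A union bound over the LP calls and the embedding completes the proof. $\square$

**AI Use Disclosure.** This paper, including its proofs, was written by an AI system.
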